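# GROUPED IV QUANTILE REGRESSION WITH SMALL GROUPS: SMOOTH TREATMENT EFFECTS AND SHARP GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

Chetverikov, Larsen, and Palmer (2016) showed that grouped IV quantile regression is asymptotically Gaussian when each of $G$ groups has $N\gg G^{2/3}\log G$ members. We show that the sharp requirement for their estimator is $N\gg G^{1/2}$, and that a new first stage can go well below it without smoother within-group densities. Suppose the model holds on an interval of quantiles, the group coefficients have smoothness $s\ge2$ in the quantile index, and the treatment effect has smoothness $r\ge s$. Then the same Gaussian limit is attained whenever $G=o(\min\{(N\log N)^r,N^{2sr/(r+1)}\})$. The original assumptions give $s=2$, so $N\ge G^{1/4+\epsilon}$ suffices for a sufficiently smooth effect. For $r<2s-1$, the condition is necessary for every estimator. For larger $r$, its exponent is the best that holds regardless of the number of micro-level covariates.

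KEYWORDS: Quantile regression, instrumental variables, grouped data, bias correction, minimax lower bounds.

## 1. INTRODUCTION

WHEN A TREATMENT IS ASSIGNED TO WHOLE GROUPS, such as schools or local labor markets, its distributional effect can be estimated by the method of Chetverikov, Larsen, and Palmer (2016), henceforth CLP. One runs a quantile regression inside each of $G$ groups and applies two-stage least squares (2SLS) to the estimated coefficients. By Theorem 1 of CLP, the resulting process has the same Gaussian limit as if the group coefficients were observed, provided that the smallest group size $N$ satisfies $G^{2/3}(\log N)/N\to0$. Some such condition is needed because first-stage bias, unlike first-stage noise, does not average out. This paper asks how weak the condition can be.

We first show that the CLP estimator needs only $G=o(N^2)$, and that it can fail otherwise. Our main result passes this barrier with a new first stage. Let the model hold on an interval around the quantiles of interest. If the group coefficients and the treatment effect have Hölder smoothness $s$ and $r$ in the quantile index, the Gaussian limit and the associated confidence bands are valid whenever

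$$G=o\Big(\min\big\{(N\log N)^r,\;N^{2sr/(r+1)}\big\}\Big). \tag{1}$$

We also prove lower bounds for both terms in (1). Table I lists the consequences under the density conditions of CLP, which correspond to $s=2$.

TABLE I

SUFFICIENT GROUP SIZES WHEN $s=2$

| Result | Setting | $N$ of larger order than |
|---|---|---|
| CLP | quantile regression first stage | $G^{2/3}\log G$ |
| Melly and Pons (2025) | quantile regression first stage | $G^{1/2}\log G$ |
| Theorem 1 | quantile regression first stage | $G^{1/2}$ |
| Theorem 2 | $r=2$ (no added smoothness) | $G^{1/2}/\log G$ |
| Theorem 2 | $r=3$ | $G^{1/3}$ |
| Theorem 2 | $r>3$ | $G^{1/4+1/(4r)}$ |
| Theorem 2 | any $r$, finitely supported covariates | $G^{1/r}/\log G$ |

The idea is to estimate a kernel average of each group's coefficient over nearby quantiles, rather than the coefficient itself. For a single group the two can differ appreciably. But the difference is linear in the group's coefficient function, and the instruments are orthogonal to the group unobservable at every quantile. Hence only the smoothing bias of the treatment effect survives the second stage. We show that the kernel average can be estimated with a bias that involves the roughness of the group's distribution only through its square.

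The weakest earlier condition we know for this model is that of Melly and Pons (2025), whose minimum distance estimator has the same first stage as CLP. Their analysis builds on Volgushev, Chao, and Cheng (2019) and Galvao, Gu, and Volgushev (2020). Van Dijcke and Wüthrich (2026) study the case without micro-level covariates and recover the CLP condition. Franguridi, Gafarov, and Wüthrich (2020) analyze the order $1/N$ bias of a single quantile regression. Arellano, Higgins, and Weidner (2026) and Chiang and Wu (2026) remove the leading bias for a different parameter, the common slope in a fixed effects quantile regression. They reach $G=o(N^3)$ using several derivatives of the unit-level densities.

Several ingredients are borrowed. Kernel averaging of quantiles goes back to Parzen (1979). Our first correction term is a version of the debiasing in Chetverikov, Liu, and Tsyvinski (2022), and the others are U-statistics in the spirit of Robins, Li, Tchetgen, and van der Vaart (2008). Gaining a logarithm by unbiased estimation of a band-limited approximation is due to Lepski, Nemirovski, and Spokoiny (1999). For related problems with binomial mixtures, see Vinayak, Kong, Valiant, and Kakade (2019) and Lee and Kennedy (2026). Our first lower bound is a deconvolution argument as in Carroll and Hall (1988). The second uses random oscillations, as Bickel and Ritov (1988) did for quadratic functionals.

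Sections 2 and 3 describe the model and the estimators. Sections 4–6 contain the limit theory, confidence bands, and lower bounds. Appendix A gives the proofs, and Appendix B states the results we cite.

## 2. MODEL

Group $g=1,\dots,G$ has $N_g$ members, and $N=\min_gN_g$. We observe outcomes $y_{ig}$, micro-level covariates $z_{ig}\in\mathbb R^{d_z}$, group-level covariates $x_g\in\mathbb R^{d_x}$, and instruments $w_g\in\mathbb R^{d_w}$. For all $u$ in a compact set $\mathcal I\subset(0,1)$, the conditional quantiles satisfy

$$Q_{y_{ig}|z_{ig},x_g,\alpha_g}(u)=z_{ig}'\alpha_g(u),\qquad \alpha_{g,1}(u)=x_g'\beta(u)+\varepsilon_g(u). \tag{2}$$

Here $\alpha_g$ is an unobserved random function with first component $\alpha_{g,1}$. The goal is inference on $\beta$ over a compact set $\mathcal U\subset\mathcal I$.

Let $\hat Q_{xw}=G^{-1}\sum_gx_gw_g'$ and $\hat Q_{ww}=G^{-1}\sum_gw_gw_g'$. If the $\alpha_g$ were observed, one would use

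$$\beta^\circ(u)=\hat S\,\frac1G\sum_{g=1}^Gw_g\alpha_{g,1}(u),\qquad \hat S=(\hat Q_{xw}\hat Q_{ww}^{-1}\hat Q_{xw}')^{-1}\hat Q_{xw}\hat Q_{ww}^{-1}. \tag{3}$$

Under Assumptions 1–6 below,

$$\sqrt G\big(\beta^\circ(\cdot)-\beta(\cdot)\big)\Rightarrow\mathbb G(\cdot)\quad\text{in }\ell^\infty(\mathcal U), \tag{4}$$

where $\mathbb G$ is a centered Gaussian process with covariance $\mathcal C(u_1,u_2)=SJ(u_1,u_2)S'$. The matrix $S$ is the probability limit of $\hat S$, and $J$ appears in Assumption 5. We say that an estimator has the *oracle limit* if it satisfies (4) in place of $\beta^\circ$. This is the conclusion of Theorem 1 of CLP.

## 3. ESTIMATORS

The CLP estimator $\hat\beta$ replaces $\alpha_g$ in (3) by

$$\hat\alpha_g(u)\in\arg\min_a\sum_{i=1}^{N_g}\rho_u(y_{ig}-z_{ig}'a),\qquad\rho_u(x)=(u-1\{x<0\})x.$$

We break ties by taking the lexicographically smallest minimizer.

For the new estimator, let $\mathcal I$ be an interval, and fix a compact interval $\mathcal I_0$ with $\mathcal U\subset\operatorname{int}\mathcal I_0$ and $\mathcal I_0\subset\operatorname{int}\mathcal I$. Let $K$ be a kernel whose Fourier transform $\int e^{-\mathrm itx}K(x)\,dx$ is even, infinitely differentiable, supported in $[-1,1]$, and equal to one near zero. Then $K$ is entire, decays faster than any power, integrates to one, and has vanishing moments of all positive orders. Write

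$$K_h(x)=h^{-1}K(x/h),\qquad f^h(u)=\int_{\mathcal I_0}K_h(v-u)f(v)\,dv.$$

Fix a group, drop its index, and let $F(\cdot|z)$ be its conditional distribution function. For a pilot estimator $\bar\alpha$ with derivative $\gamma$, put $\Delta(v,z)=F(z'\bar\alpha(v)|z)-v$. Up to a negligible boundary term,

$$z'\alpha^h(u)=z'\bar\alpha^h(u)-\sum_{j\ge1}\frac1{j!}\int_{\mathcal I_0}K_h^{(j-1)}(v-u)\,z'\gamma(v)\,\Delta(v,z)^j\,dv. \tag{5}$$

Repeated observations at one value of $z$ would give unbiased estimates of the powers of $\Delta$. Continuous covariates provide no repeats, so we build approximate ones. Let $n=\lfloor N_g/3\rfloor$, take three disjoint subsamples of size $n$, and fix integers $L$ and $B$.

*Step 1: Pilot.* Let $\check\alpha$ be the quantile regression estimator from the first subsample. Divide $\mathcal I$ into $\lceil n^{1/4}\rceil$ equal intervals, and let $\bar\alpha$ interpolate $\check\alpha$ linearly between their endpoints. Let $\gamma$ be the right derivative of $\bar\alpha$. For observations in the other two subsamples, set $e_l(v)=1\{y_l\le z_l'\bar\alpha(v)\}-v$.

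*Step 2: Replicates.* From the third subsample, form $2m$ disjoint blocks of size $B$, where $m=\lfloor n/(2B)\rfloor$. Block $b$ *matches* observation $i$ of the second subsample if there are weights with

$$\sum_{l\in b}\lambda_{il}\,z_l^{\otimes L}=z_i^{\otimes L},\qquad\sum_{l\in b}\lambda_{il}^2\le1, \tag{6}$$

where $z^{\otimes L}$ is the $L$-fold Kronecker power. Use the weights of smallest norm. Let $\mathcal T$ be the set of $i$ matched by at least $m$ blocks. For $i\in\mathcal T$, label the first $m$ of them $b=1,\dots,m$, and set

$$X_{ib}(v)=\sum_{l\in b}\lambda_{il}\left(\frac{z_l'\gamma(v)}{z_i'\gamma(v)}\right)^Le_l(v). \tag{7}$$

*Step 3: Correction.* Let $U_{i0}=1$ and $U_{ij}=\binom mj^{-1}\sum_{b_1<\dots<b_j}X_{ib_1}\cdots X_{ib_j}$. Suppressing $v$, define

$$V_{ij}=j\,e_iU_{i,j-1}-(j-1)U_{ij},\qquad \pi_i=\Big(\sum_{k\in\mathcal T}z_kz_k'\Big)^{-1}z_iz_i'\gamma,\qquad W_j=\sum_{i\in\mathcal T}\pi_iV_{ij}. \tag{8}$$

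The statistic $V_{ij}$ estimates $\Delta(v,z_i)^j$. It uses the observation's own indicator $e_i$ to cancel the first-order error of the replicates. Finally, let

$$\tilde\alpha(u)=\bar\alpha^h(u)-\sum_{j=1}^m\frac1{j!}\int_{\mathcal I_0}K_h^{(j-1)}(v-u)W_j(v)\,dv. \tag{9}$$

If a denominator vanishes or the matrix in (8) is singular, set $\tilde\alpha=\bar\alpha$. Our estimator $\tilde\beta$ replaces $\alpha_g$ in (3) by $\tilde\alpha_g$, with the same $h$ in all groups.

## 4. ASYMPTOTIC THEORY

### 4.1. *Assumptions*

Let $E_g$ denote expectation given $(x_g,\alpha_g)$. Limits are taken as $G\to\infty$. The distribution of the data may change with $G$, but dimensions, constants, and limiting matrices do not. Assumptions 1–6 restate those of CLP without the growth condition. We impose Assumption 2(iii) on a group's outcomes jointly. It allows instruments built from the micro-level covariates.

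ASSUMPTION 1—Design: (i) *Groups are independent.* (ii) *Given $(x_g,\alpha_g)$, the pairs $(z_{ig},y_{ig})$, $i\le N_g$, are i.i.d.*

ASSUMPTION 2—Instruments: (i) *$E[w_g\varepsilon_g(u)]=0$ for $u\in\mathcal I$.* (ii) *$E[\hat Q_{xw}]$ and $E[\hat Q_{ww}]$ converge to matrices of rank $d_x$ and $d_w$.* (iii) *Given $x_g$, $\alpha_g$, and $(z_{ig})_{i\le N_g}$, the vector $(y_{ig})_{i\le N_g}$ is independent of $w_g$.* (iv) *$E\|w_g\|^{4+c_M}\le C_M$.*

ASSUMPTION 3—Covariates: *$\|z_{ig}\|\le C_M$, $\|x_g\|\le C_M$, and the eigenvalues of $E_g[z_{1g}z_{1g}']$ are at least $c_M$.*

ASSUMPTION 4—Coefficients: *$\alpha_g$ is $C_L$-Lipschitz on $\mathcal I$.*

ASSUMPTION 5—Noise: *$\varepsilon_g$ is $C_L$-Lipschitz on $\mathcal I$, $E\sup_{\mathcal I}|\varepsilon_g|^{4+c_M}\le C_M$, and $G^{-1}\sum_gE[\varepsilon_g(u_1)\varepsilon_g(u_2)w_gw_g']\to J(u_1,u_2)$ uniformly on $\mathcal I^2$.*

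ASSUMPTION 6—Density: *$F_g(\cdot|z)$ has a density $f_g(\cdot|z)$. For $u\in\mathcal I$, $f_g(z'\alpha_g(u)|z)\ge c_f$. Within distance $c_f$ of $z'\alpha_g(u)$, the density is continuously differentiable, and it and its derivative are bounded by $C_f$ in absolute value.*

The next assumption is used only for $\tilde\beta$. A dot denotes a derivative. For $t>0$ and $q=\lceil t\rceil-1$, let $\|f\|_{(t)}$ be the largest of the sup norms of $f,\dots,f^{(q)}$ and the $(t-q)$-Hölder constant of $f^{(q)}$.

ASSUMPTION 7—Smoothness: (i) *$\mathcal I$ is an interval with $\mathcal U$ in its interior. For some $2\le s\le r$,* (ii) *$\|\dot\alpha_g\|_{(s-1)}\le C_S$ and* (iii) *$\|\beta\|_{(r)}\le C_S$ on $\mathcal I$.*

REMARK 1: If (i) holds and $\beta$ is bounded, Assumptions 1–6 already imply (ii) and (iii) with $s=r=2$. Differentiating $F_g(z'\alpha_g(u)|z)=u$ gives $\dot\alpha_g(u)=E_g[f_g(z'\alpha_g(u)|z)zz']^{-1}E_g[z]$, which is Lipschitz by Theorem 5(iii). The function $\beta$ inherits this smoothness through $E[\hat Q_{xw}']\beta(u)=G^{-1}\sum_gE[w_g\alpha_{g,1}(u)]$. Being an average, it may be much smoother than any $\alpha_g$.

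### 4.2. *Results*

We begin with the original estimator.

THEOREM 1—Sharp Growth Condition for the CLP Estimator: *Let Assumptions 1–6 hold. If $G=o(N^2)$, then $\hat\beta$ has the oracle limit.*

REMARK 2: The condition cannot be weakened. Take $z_{ig}=x_g=w_g=1$ and $N_g=N$ odd, and let $y_{ig}$ be a standard normal group effect plus a standard exponential error. Then $\hat\beta(1/2)-\beta^\circ(1/2)$ has variance $O(1/(GN))$ and mean $\sum_{k=(N+1)/2}^Nk^{-1}-\log2\sim1/(2N)$.

For the new estimator, fix $L$ and $B$ and choose $h$ so that

$$L\ge\sum_{k=0}^{\lceil2s\rceil-3}(\lceil s\rceil-1)^k,\qquad B\ge\frac{32\,d_z^LC_M^2}{c_M},\qquad h=\max\Big\{\frac A{\sqrt{N\log N}},\,N^{-s/(r+1)}\Big\}. \tag{10}$$

When $s=2$, one may take $L=2$. Define $\delta_N=\max\{(N\log N)^{-r/2},N^{-sr/(r+1)}\}$.

THEOREM 2—Asymptotic Distribution With Small Groups: *Let Assumptions 1–7 hold, and use* (10) *with a sufficiently large constant $A$.*

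(i) *If $\log G=o(N^{1/4})$, then*

$$\sup_{u\in\mathcal U}\|\tilde\beta(u)-\beta^\circ(u)\|=O_p(\delta_N)+o_p(G^{-1/2}). \tag{11}$$

*In particular, $\tilde\beta$ has the oracle limit if $G\delta_N^2\to0$, that is, under* (1).

(ii) *Suppose that, given $(x_g,\alpha_g)$, $z_{ig}$ takes at most $L+1$ values. With $h=A(N\log N)^{-1/2}$, the same conclusions hold with $\delta_N=(N\log N)^{-r/2}$.*

(iii) *If Assumption 7(iii) holds only for some components of $\beta$, these conclusions hold for those components.*

REMARK 3: By (iii), only the treatment coefficient needs the extra smoothness. Under the hypothesis of a zero or constant effect, any $r$ is admissible. The tuning uses $s$, $r$, and bounds on the constants in the assumptions. It is conservative, and we make no claim about finite-sample performance.

## 5. UNIFORM CONFIDENCE BANDS

This section extends the inference procedures of CLP to the new range of group sizes. Let $\tilde\varepsilon_g(u)=\tilde\alpha_{g,1}(u)-x_g'\tilde\beta(u)$ and

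$$\tilde{\mathcal C}(u_1,u_2)=\hat S\Big(\frac1G\sum_g\tilde\varepsilon_g(u_1)\tilde\varepsilon_g(u_2)w_gw_g'\Big)\hat S',\qquad\tilde\sigma^2(u)=\tilde{\mathcal C}_{11}(u,u).$$

Draw i.i.d. standard normal $\epsilon_1,\dots,\epsilon_G$ independently of the data. Let $\tilde c_{1-\alpha}$ be the $(1-\alpha)$ quantile, given the data, of

$$T^{\rm MB}=\sup_{u\in\mathcal U}\frac1{\sqrt G\,\tilde\sigma(u)}\Big|\sum_g\epsilon_g\tilde\varepsilon_g(u)(\hat Sw_g)_1\Big|.$$

THEOREM 3—Uniform Confidence Bands: *Let the conditions of Theorem 2 hold with $G\delta_N^2\to0$, where Assumption 7(iii) is needed only for $\beta_1$. Suppose the eigenvalues of $J(u,u)$ are bounded away from zero on $\mathcal U$. Then $\tilde{\mathcal C}\to_p\mathcal C$ uniformly on $\mathcal U^2$, and*

$$P\Big(|\tilde\beta_1(u)-\beta_1(u)|\le\tilde c_{1-\alpha}\tilde\sigma(u)/\sqrt G\ \text{ for all }u\in\mathcal U\Big)\to1-\alpha.$$

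*The same is true of $(\hat\alpha_g,\hat\beta)$ when the conditions of Theorem 1 replace those of Theorem 2.*

## 6. LOWER BOUNDS

This section shows that neither term in (1) is an artifact of the method. Fix $2\le s\le r$ and $u_0\in\mathcal U\subset\operatorname{int}\mathcal I$, and let $N_g=N\ge2$. An *indistinguishable pair* consists of two sequences of models $P^0$ and $P^1$, with coefficients $\beta^0$ and $\beta^1$, that have the following properties. Both satisfy Assumptions 1–7 with constants free of $G$, with $x_g=w_g=1$ and $J\equiv1$. The total variation distance between the two laws of the full data set tends to zero.

THEOREM 4—Necessary Growth Conditions: (i) *For every $d_z\ge1$, there is an indistinguishable pair with finitely supported covariates and*

$$|\beta^1(u_0)-\beta^0(u_0)|\ge c(N\log G)^{-r/2}$$

*for some $c>0$. No estimator has the oracle limit under both sequences unless $G=o((N\log N)^r)$.*

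(ii) *Let $r>2s-1$, $\kappa>2sr/(r+1)$, and $G\ge N^\kappa$. For every sufficiently large fixed $d_z$, there is an indistinguishable pair with $\sqrt G|\beta^1(u_0)-\beta^0(u_0)|\to\infty$. No estimator is $\sqrt G$-consistent under both sequences.*

REMARK 4: Theorems 2 and 4 give the exact threshold, including the logarithm, when $r<2s-1$ or the covariates are finitely supported. For all $r$ and $s$, they show that $\min\{r,2sr/(r+1)\}$ is the best exponent in a result that covers every $d_z$, as the theorem of CLP does. We do not determine the exact threshold for a given number of continuous covariates when $r\ge2s-1$.

## APPENDIX A: PROOFS

We prove five lemmas and then Theorems 1–4. The constants $c,C>0$ may depend on the constants in the assumptions, the dimensions, the sets $\mathcal U,\mathcal I_0,\mathcal I$, and $s,r,K,L,B$. They do not depend on $g$, $G$, or $h$. In the lemmas, $N$ exceeds such a constant and the index $g$ is dropped.

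Let $\mathcal Z_g$ be the $\sigma$-field generated by $x_g$, $\alpha_g$, $w_g$, and all $z_{ig}$. By Assumptions 1(ii) and 2(iii), given $\mathcal Z_g$, the outcomes are independent with distribution functions $F_i=F_g(\cdot|z_{ig})$.

### *Preliminary Lemmas*

The first lemma uses the classical fact that a regression quantile is unchanged when an outcome moves without crossing the fit (Koenker (2005)). Gibbs, Cherian, and Candès (2025) use related leave-one-out arguments to study coverage.

LEMMA 1: *Let Assumptions 1–6 hold. If the $z_i$ span $\mathbb R^{d_z}$, then for $u\in\mathcal I$,*

$$\Big\|E\Big[\sum_iz_i\big(F_i(z_i'\hat\alpha(u))-u\big)\,\Big|\,\mathcal Z\Big]\Big\|\le2d_zC_M.$$

PROOF: Since outcomes have densities, almost surely at most $d_z$ of them are fitted exactly. The subgradient condition therefore gives $\|\sum_iz_i(1\{y_i\le z_i'\hat\alpha\}-u)\|\le d_zC_M$. It remains to compare $1\{y_i\le z_i'\hat\alpha\}$ with $F_i(z_i'\hat\alpha)$.

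Fix $i$ and the other outcomes, and let $a(t)$ be the estimator when $y_i=t$. Define

$$\mathcal L^+(a)=\sum_{l\ne i}\rho_u(y_l-z_l'a)-uz_i'a.$$

On the open set $\{a:z_i'a<t\}$, the full criterion equals $\mathcal L^++ut$. For a convex function, being the lexicographically smallest minimizer is a local property. Hence $t>z_i'a(t)$ if and only if $\mathcal L^+$ has a lexicographically smallest minimizer $a^+$ and $t>z_i'a^+$, and then $a(t)=a^+$. Put $t^+=z_i'a^+$, or $t^+=\infty$ if $a^+$ does not exist. Replacing the coefficient $u$ of $z_i'a$ by $u-1$ gives an analogous $t^-\le t^+$ for the event $t<z_i'a(t)$.

Thus $z_i'a(t)$ is the projection of $t$ on $[t^-,t^+]$. Given the other data, the event $y_i\le z_i'\hat\alpha$ has probability $F_i(t^+)$, and an exact fit has probability $F_i(t^+)-F_i(t^-)$. Since $F_i(z_i'\hat\alpha)\in[F_i(t^-),F_i(t^+)]$,

$$0\le E\big[1\{y_i\le z_i'\hat\alpha\}-F_i(z_i'\hat\alpha)\,\big|\,\mathcal Z\big]\le P(y_i=z_i'\hat\alpha\,|\,\mathcal Z).$$

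The right-hand sides sum to at most $d_z$. *Q.E.D.*

Lemmas 2–5 assume Assumptions 1–6 and 7(i)–(ii), with $L$ and $B$ as in (10). Enlarging $\mathcal U$ within $\operatorname{int}\mathcal I_0$, we take it to be an interval of positive length. Let $\mathcal F$ be generated by $\mathcal Z$ and the first subsample. Put $R=1+\sqrt n\sup_{\mathcal I}\|\check\alpha-\alpha\|$. Let $\mathcal E\in\mathcal F$ be the event that $R\le n^{1/8}$ and the eigenvalues of $n^{-1}\sum_{i\in\mathcal T}z_iz_i'$ are at least $c_M/4$.

LEMMA 2: *$P(\mathcal E^c)\le Ce^{-cN^{1/4}}$, and $E[e^{tR}1_{\mathcal E}]\le e^{Ct^2}$ for all $t\ge1$.*

PROOF: By Theorem 5(i), $P(R>x)\le Ce^{-cx^2}$ for $0<x\le n^{1/8}$. This gives the second claim and bounds $P(R>n^{1/8})$.

For the eigenvalue bound, condition on $(x_g,\alpha_g)$. Stack $v_0=z_i^{\otimes L}$ and the corresponding vectors $v_1,\dots,v_B$ of one block as the rows of a matrix. Let $H$ be the orthogonal projection on its column space. Then

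$$(1-H_{00})v_0=\sum_{l\ge1}H_{0l}v_l,\qquad\sum_{l\ge1}H_{0l}^2=H_{00}(1-H_{00}).$$

So the block matches $i$ whenever $H_{00}\le1/2$. By exchangeability, $E_g[H_{00}]\le d_z^L/(B+1)$. By Markov's inequality, a match fails with probability at most $c_M/(16C_M^2)$.

Let $p$ be the fraction of failures among the $2mn$ pairs $(i,b)$. Changing one $z_i$ moves $p$ by at most $1/n$, and changing one block moves it by at most $1/(2m)$. McDiarmid's inequality gives $p\le c_M/(8C_M^2)$ with probability at least $1-e^{-cn}$. At most $2pn$ members of the second subsample lie outside $\mathcal T$, so deleting them lowers the eigenvalues of $n^{-1}\sum z_iz_i'$ by at most $c_M/4$. Before deletion, these eigenvalues are at least $c_M/2$ with probability at least $1-Ce^{-cn}$, by Hoeffding's inequality. *Q.E.D.*

LEMMA 3: *Let $v\in\mathcal I_0$, $i\in\mathcal T$, $\Delta_i=\Delta(v,z_i)$, and $\mu_{ib}=E[X_{ib}(v)|\mathcal F]$. On $\mathcal E$, formula* (9) *applies, $|X_{ib}|\le C$, $\|\pi_i\|\le C/n$, and*

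$$z_i'\alpha(v+\Delta_i)=z_i'\bar\alpha(v), \tag{12}$$

$$\max\{|\Delta_i|,|\mu_{ib}|\}\le\mu:=CRn^{-1/2},\qquad|\mu_{ib}-\Delta_i|\le\nu:=CR^Cn^{-s/2}. \tag{13}$$

*If the covariates take at most $L+1$ values, one may take $\nu=0$.*

PROOF: Since $\dot\alpha$ is Lipschitz and the mesh is of order $n^{-1/4}$,

$$\|\bar\alpha(v)-\alpha(v)\|\le CRn^{-1/2},\qquad\|\gamma(v)-\dot\alpha(v)\|\le CRn^{-1/4}\le Cn^{-1/8}. \tag{14}$$

Let $z$ be any sampled covariate. Differentiating $F(z'\alpha(t)|z)=t$ gives $z'\dot\alpha(t)\in[1/C_f,1/c_f]$ on $\mathcal I$. Hence $c\le z'\gamma(v)\le C$, which bounds $X_{ib}$ and $\pi_i$. Also, $z'\alpha(v+t)=z'\bar\alpha(v)$ has a unique solution with $v+t\in\mathcal I$, and $|t|\le CRn^{-1/2}$. Applying $F(\cdot|z)$ shows that $t=\Delta(v,z)$. This proves (12). Since $E[e_l|\mathcal F]=\Delta(v,z_l)$ and the weights in (7) are bounded, it also proves the first part of (13).

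For the second part, we approximate $\Delta=\Delta(v,z)$ by a polynomial in $\zeta=z/(z'\gamma)$. Let $q=\lceil s\rceil-1$ and

$$\Gamma_\zeta(t)=\zeta'\Big(\bar\alpha(v)-\alpha(v)+\gamma t-\sum_{k=1}^q\alpha^{(k)}(v)\frac{t^k}{k!}\Big).$$

Because $\zeta'\gamma=1$, a Taylor expansion of (12) gives $|\Delta-\Gamma_\zeta(\Delta)|\le C\mu^s$. By (14), $\Gamma_\zeta$ has Lipschitz constant at most $CRn^{-1/4}\le1/2$ on $[-\mu,\mu]$. It maps this interval into itself if the constant in $\mu$ is large enough.

Iterate $\Gamma_\zeta$ exactly $k_0=\lceil2s\rceil-2$ times, starting from zero. The result is a polynomial $p(\zeta)$ of degree at most $1+q+\dots+q^{k_0-1}\le L$, with coefficients that do not depend on $z$. It satisfies

$$|\Delta-p(\zeta)|\le\mu(CRn^{-1/4})^{k_0}+C\mu^s\le CR^Cn^{-s/2}.$$

Multiplying its lower-order terms by powers of $\zeta'\gamma=1$, we may take $p$ homogeneous of degree $L$. Then (6) gives

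$$\sum_{l\in b}\lambda_{il}\Big(\frac{z_l'\gamma}{z_i'\gamma}\Big)^Lp(\zeta_l)=\frac{p(z_i)}{(z_i'\gamma)^L}=p(\zeta_i),$$

and the second part of (13) follows.

Finally, $\Delta$ depends on $z$ only through $\zeta$, by (12). Any function on at most $L+1$ points agrees with a polynomial of degree at most $L$. Using that polynomial as $p$ gives $\nu=0$. *Q.E.D.*

LEMMA 4: *Let $W_j^\circ=\sum_{i\in\mathcal T}\pi_i\Delta_i^j$. On $\mathcal E$, for $v\in\mathcal I_0$ and $1\le j\le m$,*

$$\|E[W_j|\mathcal F]-W_j^\circ\|\le Cj(j-1)\nu^2\mu^{j-2},\qquad E[\|W_j\|^2|\mathcal F]^{1/2}\le j\Big(\frac{C(R+\sqrt j)}{\sqrt n}\Big)^j.$$

PROOF: Condition on $\mathcal F$. For fixed $i$, the variables $e_i,X_{i1},\dots,X_{im}$ are independent. Regard $U_{ij}$ as a polynomial $U_j$ in its $m$ arguments. It is affine in each of them, and

$$\sum_b\partial_bU_j=jU_{j-1},\qquad\sum_bx_b\,\partial_bU_j=jU_j.$$

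Let $\psi(t)$ be the value of $U_j$ at $x_b=\Delta_i+t(\mu_{ib}-\Delta_i)$. These identities give $E[V_{ij}]=\psi(1)-\dot\psi(1)$, while $\psi(0)=\Delta_i^j$. By (13), $|\ddot\psi|\le j(j-1)\nu^2\mu^{j-2}$ on $[0,1]$. Taylor's formula at $t=1$ proves the first claim.

For the second, expand $U_{ij}$ in products of the centered variables $X_{ib}-\mu_{ib}$. Distinct products are orthogonal. A product of $k$ factors has second moment at most $C^{2k}$, and its coefficient is at most $\binom jk\binom mk^{-1}\mu^{j-k}$ in absolute value. Since $\binom mk\ge(m/j)^k$ for $k\le j$,

$$E[U_{ij}^2]\le\sum_{k=0}^j\binom jk^2\binom mk^{-1}\mu^{2(j-k)}C^{2k}\le a_j^{2j},\qquad a_j=\mu+C\sqrt{j/m}.$$

Now write

$$V_{ij}=j(e_i-\Delta_i)U_{i,j-1}+j\Delta_iU_{i,j-1}-(j-1)U_{ij}.$$

The first terms are orthogonal across $i$, because the $e_i$ are independent of each other and of the third subsample. Applying the triangle inequality to the other terms, we obtain

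$$E[\|W_j\|^2]^{1/2}\le Cj\big(n^{-1/2}a_j^{j-1}+\mu a_j^{j-1}+a_j^j\big)\le Cja_j^j.$$

The claim follows because $m\ge cn$. *Q.E.D.*

LEMMA 5: *Let $h\in(0,1]$, $\tau=1+1/(h\sqrt N)$, and $D=(\tilde\alpha-\alpha^h)1_{\mathcal E}$. There is an $\mathcal F$-measurable $\Theta\ge0$ with $E[\Theta^4]\le e^{C\tau^2}$ such that, for all $u\in\mathcal U$,*

$$\|E[D(u)|\mathcal F]\|\le Ch^r+(h^{-1}N^{-s}+e^{-cN})\Theta, \tag{15}$$

$$E\big[\|D(u)\|^2+h^2\|\dot D(u)\|^2\,\big|\,\mathcal F\big]\le\Theta^2/N. \tag{16}$$

*If the covariates take at most $L+1$ values, the term $h^{-1}N^{-s}$ can be omitted.*

PROOF: Take $\Theta=\exp(C\tau R+C\tau^2)1_{\mathcal E}$ with $C$ large. Lemma 2 gives the moment bound. We work on $\mathcal E$ and use $\int|K_h^{(j)}|\le Ch^{-j}$, with $C$ free of $j$, from Theorem 6(i).

*Step 1*. We make (5) precise. Let $k(t)=K_h(t-u)$. For $i\in\mathcal T$, define the Lipschitz function

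$$H_i(v)=\int_v^{v+\Delta(v,z_i)}k(t)\,z_i'\big(\bar\alpha(v)-\alpha(t)\big)\,dt.$$

By (12), the integrand vanishes at the upper limit. So, for almost every $v$,

$$\dot H_i(v)=-k(v)z_i'\big(\bar\alpha(v)-\alpha(v)\big)+z_i'\gamma(v)\int_v^{v+\Delta_i}k(t)\,dt.$$

Since $k$ is entire, the last integral equals $\sum_{j\ge1}k^{(j-1)}(v)\Delta_i^j/j!$. At the endpoints of $\mathcal I_0$, the range of integration is bounded away from $\mathcal U$, so $|H_i|\le Ch^r$ there by the rapid decay of $K$. Integrate over $\mathcal I_0$, multiply by $(\sum_{l\in\mathcal T}z_lz_l')^{-1}z_i$, and sum over $i$. This gives

$$\Big\|\bar\alpha^h(u)-\alpha^h(u)-\sum_{j=1}^\infty\frac1{j!}\int_{\mathcal I_0}k^{(j-1)}W_j^\circ\,dv\Big\|\le Ch^r. \tag{17}$$

The series converges absolutely because $\|W_j^\circ\|\le C\mu^j$.

*Step 2*. By (9), (17), and Lemma 4,

$$\begin{aligned}\|E[D(u)|\mathcal F]\|&\le Ch^r+C\nu^2\sum_{j\ge2}\frac{h^{1-j}\mu^{j-2}}{(j-2)!}+C\sum_{j>m}\frac{h^{1-j}\mu^j}{j!}\\&\le Ch^r+Ch^{-1}\nu^2e^{\mu/h}+C2^{-m}e^{2\mu/h}.\end{aligned}$$

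Since $\mu/h\le C\tau R$, this proves (15) and the last claim of the lemma.

*Step 3*. By (14), Lemma 4, and Minkowski's inequality,

$$E[\|D(u)\|^2|\mathcal F]^{1/2}\le\frac C{\sqrt n}\Big(R+\sum_{j\ge1}\frac{(C\tau)^{j-1}(R+\sqrt j)^j}{(j-1)!}\Big).$$

We have $(R+\sqrt j)^j\le2^j(R^j+j^{j/2})$ and $j^{j/2}\le C^j\sqrt{(j-1)!}$. Also, $\sum_{l\ge0}x^l/\sqrt{l!}\le\sqrt2e^{x^2}$ by the Cauchy–Schwarz inequality. The display is therefore at most $Cn^{-1/2}(Re^{C\tau R}+e^{C\tau^2})$. Differentiation in $u$ adds one derivative to each kernel, which multiplies this bound by $1/h$. This proves (16). *Q.E.D.*

### *Proofs of Theorems*

PROOF OF THEOREM 1: Fix $0<c_0<\min\{\bar c,c_f/C_M\}$, with $\bar c$ from Theorem 5(i). Let $T_g=\min\{c_0,\sup_{\mathcal I}\|\hat\alpha_g-\alpha_g\|\}$, so that $E[T_g^4]\le CN_g^{-2}$. Let $\mathcal A_g$ be the event that the eigenvalues of $N_g^{-1}\sum_iz_{ig}z_{ig}'$ are at least $c_M/2$. Put

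$$\hat D_g=(\hat\alpha_g-\alpha_g)1\{\mathcal A_g,\ T_g<c_0\}.$$

With probability at least $1-CGe^{-cN}\to1$, we have $\hat D_g=\hat\alpha_g-\alpha_g$ for all $g$. By Theorem 5(ii), it suffices to show that $\sup_u\|\sum_gw_g\hat D_{g,1}(u)\|=o_p(\sqrt G)$.

*Step 1*. On $\mathcal A_g$, Assumption 6 gives

$$\big|F_i(z_{ig}'\hat\alpha_g(u))-u-f_i\,z_{ig}'\hat D_g(u)\big|\le CT_g^2,\qquad f_i=f_g(z_{ig}'\alpha_g(u)|z_{ig}).$$

The bound is trivial when $T_g=c_0$. The matrix $N_g^{-1}\sum_if_iz_{ig}z_{ig}'$ is $\mathcal Z_g$-measurable, with eigenvalues at least $c_fc_M/2$ on $\mathcal A_g$. Lemma 1 therefore yields

$$\|E[\hat D_g(u)|\mathcal Z_g]\|\le C/N_g+CE[T_g^2|\mathcal Z_g].$$

Hence $\sup_u\|\sum_gE[w_g\hat D_{g,1}(u)]\|\le CG/N=o(\sqrt G)$.

*Step 2*. Let $\epsilon_g$ be i.i.d. Rademacher or standard normal variables, independent of the data. We claim that

$$E\sup_u\Big\|\sum_g\epsilon_gw_g\hat D_{g,1}(u)\Big\|\le C+C\sqrt{G(\log G)/N}=o(\sqrt G). \tag{18}$$

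By symmetrization and Step 1, this completes the proof.

Groups with $N_g>G^2$ contribute at most $\sum E[\|w_g\|T_g]\le C$. Consider the other groups. On $\mathcal A_g$, $\hat\alpha_g(u)$ is an extreme point of the set of minimizers, so it is one of at most $N_g^{d_z}$ exact fits to $d_z$ observations. The criterion is affine in $u$, so each such fit is a minimizer on an interval of values of $u$. Given the data, we can thus partition $(0,1)$ into at most $G^C$ intervals of length at most $1/G$, possibly singletons, on which all these $\hat\alpha_g$ are constant.

Within an interval, each $\hat D_g$ varies by at most $C_L/G$. The maximal inequality for finitely many sub-Gaussian sums bounds the conditional expectation of the supremum by

$$C\Big(\log G\sum_g\|w_g\|^2T_g^2\Big)^{1/2}+\frac CG\sum_g\|w_g\|.$$

Taking expectations proves (18). *Q.E.D.*

PROOF OF THEOREM 2: Let $\xi_g=D_{g,1}+\varepsilon_g^h-\varepsilon_g$. By Lemma 2, all events $\mathcal E_g$ hold with probability tending to one. On their intersection, $\tilde\alpha_{g,1}=x_g'\beta^h+\varepsilon_g+\xi_g$. Since $\hat S\hat Q_{xw}'$ is the identity,

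$$\tilde\beta-\beta^\circ=(\beta^h-\beta)+\hat S\,\frac1G\sum_gw_g\xi_g. \tag{19}$$

If $\|\beta_k\|_{(r)}\le C_S$, a Taylor expansion, the vanishing moments of $K$, and its rapid decay give $\sup_{\mathcal U}|\beta_k^h-\beta_k|\le Ch^r=O(\delta_N)$. This is the only use of Assumption 7(iii), so (iii) will follow along with (i) and (ii).

*Step 1*. We bound the mean of $w_g\xi_g$. Assumption 2(i) gives $E[w_g(\varepsilon_g^h-\varepsilon_g)]=0$. Since $w_g$ is $\mathcal F_g$-measurable, (15) and the Cauchy–Schwarz inequality give

$$\sup_{u\in\mathcal U}\|E[w_g\xi_g(u)]\|\le Ch^r+(h^{-1}N^{-s}+e^{-cN})e^{C\tau^2}. \tag{20}$$

As $h\ge A(N\log N)^{-1/2}$, we have $e^{C\tau^2}\le CN^{C/A^2}$. There are three cases.

If $r\ge2s-1$, then $h\ge N^{-s/(r+1)}\ge N^{-1/2}$, so $\tau\le2$ and $h^{-1}N^{-s}\le h^r$. If $r<2s-1$, then

$$h^{-r-1}N^{-s}=O\big((\log N)^{(r+1)/2}N^{-(2s-1-r)/2}\big),$$

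which absorbs $N^{C/A^2}$ when $A$ is large. In the setting of (ii), the term $h^{-1}N^{-s}$ is absent. In each case, (20) is $O(h^r)=O(\delta_N)$, uniformly in $g$.

*Step 2*. We bound the fluctuations. By Assumption 5, both $h^{-1}|\varepsilon_g^h-\varepsilon_g|$ and the derivative of $\varepsilon_g^h-\varepsilon_g$ are bounded on $\mathcal U$ by $C(1+\sup_{\mathcal I}|\varepsilon_g|)$. For the derivative, integrate by parts. Together with (16), this gives

$$\frac1h\int_{\mathcal U}E\big[\|w_g\|^2(\xi_g^2+h^2\dot\xi_g^2)\big]du\le C\Big(\frac{N^{C/A^2}}{Nh}+h\Big)=:\eta_N. \tag{21}$$

For large $A$, $\eta_N\to0$. Let $Z=G^{-1/2}\sum_g(w_g\xi_g-E[w_g\xi_g])$. By Theorem 6(ii) and independence across groups,

$$E\sup_{\mathcal U}\|Z\|^2\le\frac2h\int_{\mathcal U}E\big[\|Z\|^2+h^2\|\dot Z\|^2\big]du\le2\eta_N.$$

Combining the two steps with (19) proves (11). The oracle limit follows from (4), since $G\delta_N^2\to0$ implies $\log G=O(\log N)$. *Q.E.D.*

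PROOF OF THEOREM 3: With probability tending to one, $\tilde\varepsilon_g-\varepsilon_g=\xi_g-x_g'(\tilde\beta-\beta^h)$ for all $g$. The preceding proof and (4) give $\sup_{\mathcal U}\|\tilde\beta-\beta^h\|=o_p(1)$. By (21) and Theorem 6(ii),

$$E\Big[\|w_g\|^2\sup_{\mathcal U}\xi_g^2\Big]\le2\eta_N,\qquad E\sup_{\mathcal U}\Big\|\frac1{\sqrt G}\sum_g\epsilon_gw_g\xi_g\Big\|^2\le2\eta_N.$$

Since $G^{-1/2}\sum_g\epsilon_gw_gx_g'=O_p(1)$, it follows that

$$\frac1G\sum_g\|w_g\|^2\sup_{\mathcal U}|\tilde\varepsilon_g-\varepsilon_g|^2\to_p0,\qquad\sup_{\mathcal U}\Big\|\frac1{\sqrt G}\sum_g\epsilon_gw_g(\tilde\varepsilon_g-\varepsilon_g)\Big\|\to_p0. \tag{22}$$

The first statement, the Cauchy–Schwarz inequality, and Theorem 5(ii) give uniform consistency of $\tilde{\mathcal C}$. The second then shows that $T^{\rm MB}$ differs by $o_p(1)$ from the statistic in Theorem 5(iv). Its conditional distribution therefore converges in probability to the continuous law described there. By Theorem 2, $\sup_{\mathcal U}\sqrt G|\tilde\beta_1-\beta_1|/\tilde\sigma$ converges to the same law, and the coverage claim follows.

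For the CLP estimator, (22) follows from $E[\|w_g\|^2T_g^2]\le C/N$ and (18). The rest of the argument is unchanged. *Q.E.D.*

PROOF OF THEOREM 4: For an indistinguishable pair, weak convergence or tightness under $P^1$ carries over to $P^0$. So the oracle limit under both sequences forces $\sqrt G(\beta^1(u_0)-\beta^0(u_0))\to0$, and $\sqrt G$-consistency under both forces this quantity to be bounded. Treating the cases $G\le N^{2r}$ and $G>N^{2r}$ separately shows that $G=o((N\log G)^r)$ implies $G=o((N\log N)^r)$. It remains to construct the pairs, which we do for all large $G$ with i.i.d. groups.

Let $\Phi_0$ and $\varphi_0$ be the distribution function and density of the unit-variance normal law whose $u_0$ quantile is zero. Write $z_{ig}=(1,\tilde z_{ig}')'$ with $\tilde z_{ig}\in\mathbb R^p$ and $p=d_z-1$.

*Step 1*. For (i), let $\tilde z_{ig}$ consist of Rademacher variables independent of everything else. Put $\omega=2\sqrt{(N+1)\log G}$ and $\Psi(x)=x+\omega^{-r}\sin(\omega x)$. Let

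$$y_{ig}=\Psi(t_g+e_{ig}),$$

where the $e_{ig}\sim\Phi_0$ are i.i.d. and independent of $t_g$. Under $P^0$, $t_g$ has the standard normal density $\varphi$. Under $P^1$, it has density $\varphi(t)(1+\sin\omega t)$.

Here $\alpha_{g,1}(u)=\Psi(t_g+\Phi_0^{-1}(u))$, which determines $t_g$. The slopes are zero, and $\beta=E[\alpha_{g,1}]$. We have $\dot\Psi\in[1/2,3/2]$, $|\ddot\Psi|\le1$, $\|\dot\Psi\|_{(r-1)}\le C$, and $\operatorname{Var}(t_g)\to1$. So Assumptions 1–7 hold with $J\equiv1$.

Under $P^0$, the posterior of $t_g$ is normal with variance $1/(N+1)$. The likelihood ratio for one group is $1+E^0[\sin\omega t_g\,|\,\text{data}]$, which is within $e^{-\omega^2/(2(N+1))}=G^{-2}$ of one. The total variation distance for $G$ groups is thus at most $1/G$. Finally,

$$\beta^1(u_0)-\beta^0(u_0)=\int\Psi(t)\sin(\omega t)\varphi(t)\,dt=\omega e^{-\omega^2/2}+\frac{1-e^{-2\omega^2}}{2\omega^r}\ge\frac1{4\omega^r}.$$

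This proves (i).

*Step 2*. We construct the pair for (ii). Discarding observations cannot increase total variation, so we may assume $N=\lfloor G^{1/\kappa}\rfloor$. Choose $\eta>0$ such that

$$(1+2\eta)\frac{2s}{r+1}<\min\{1,\kappa/r\},$$

and let $p>\kappa/\eta$. Set $\omega=N^{1/2+\eta}$, $a=\omega^{-s}$, and $\ell=a^{2/(r+1)}$. Then

$$N^{-1/2}\le\ell\to0,\qquad\omega\ell\ge N^\eta,\qquad(a\omega)^2\le1/N,\qquad\sqrt G\,\ell^r\to\infty. \tag{23}$$

Fix an infinitely differentiable $\chi$ supported in $[-1,1]$ with $\chi(0)\dot\chi(0)\ne0$. Define

$$F_\theta(x)=\Phi_0(x)+a\chi(x/\ell)\sin(\omega x+\theta),\qquad\psi_\theta=\dot F_\theta-\varphi_0.$$

The $k$th derivative of $F_\theta-\Phi_0$ is $O(\omega^{k-s})$. So $F_\theta$ is a distribution function that satisfies Assumption 6, and $\|F_\theta^{-1}\|_{(s)}\le C$ on $\mathcal I$.

Let $t_g$ be standard normal, $b_g$ uniform on $[-N^{-1/2},N^{-1/2}]^p$, and $\theta_g$ uniform on $[0,2\pi)$. Let $\tilde z_{ig}$ have a fixed, infinitely differentiable, compactly supported density. All these variables are independent. Put

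$$y_{ig}=t_g+\tilde z_{ig}'b_g+e_{ig},$$

where, given those variables, the errors are i.i.d. from $\Phi_0$ under $P^0$ and from $F_{\theta_g}$ under $P^1$. The function $\alpha_g$ determines $t_g$, $b_g$, and, under $P^1$, $\theta_g$. Assumptions 1–6 and 7(i)–(ii) thus hold with $J\equiv1$. The coefficients are $\beta^0=\Phi_0^{-1}$ and $\beta^1=E[F_\theta^{-1}]$.

*Step 3*. We verify Assumption 7(iii) and the separation. For $|k|\le a$, the function $\Phi_0(x)+k\chi(x/\ell)$ is strictly increasing, because $a/\ell\le a\omega\to0$. Let $X(u,k)$ be its inverse. For fixed $x$, $\sin(\omega x+\theta)$ has the law of $\sin\theta$. Hence

$$P\big(F_\theta^{-1}(u)\le x\big)=P\big(F_\theta(x)\ge u\big)=P\big(X(u,a\sin\theta)\le x\big),$$

and $\beta^1(u)=E[X(u,a\sin\theta)]$. This equals $\beta^0(u)=X(u,0)$ when $|u-u_0|\ge\ell/2$.

For $|v|\le1$, write $X(u_0+\ell v,\ell k)=\ell\,Y(v,k,\ell)$, where $Y$ solves

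$$\int_0^Y\varphi_0(\ell t)\,dt+k\chi(Y)=v.$$

By the implicit function theorem, $Y$ has bounded derivatives of every order for $|v|\le1$ and $(k,\ell)$ near zero. Since $E[\sin\theta]=0$ and $a^2/\ell=\ell^r$, Taylor's formula gives

$$(\beta^1-\beta^0)(u_0+\ell v)=\ell^r\,\Omega(v),\qquad\Omega(v)=E\Big[\sin^2\theta\int_0^1(1-t)\,\partial_k^2Y\Big(v,\frac{ta\sin\theta}\ell,\ell\Big)dt\Big].$$

Each derivative of $\Omega$ is bounded uniformly in $G$, so $\|\beta^1\|_{(r)}\le C$. Moreover,

$$\Omega(0)\to\tfrac14\partial_k^2Y(0,0,0)=\frac{\chi(0)\dot\chi(0)}{2\varphi_0(0)^2}\ne0.$$

The separation follows from (23).

*Step 4*. We bound the total variation distance. Adding $t_g$ applies the same randomization in both models, so we may set $t_g=0$. Let $P_*$ be the law of one group's data when $b=0$ and the errors follow $\Phi_0$. Let $\Lambda_0$ and $\Lambda_1$ be the densities of the two models relative to $P_*$. By Jensen's inequality and $E[b]=0$,

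$$\Lambda_0\ge\exp\Big(-\tfrac12\sum_iE_b[(\tilde z_i'b)^2]\Big)\ge c.$$

The chi-square divergence for one group is therefore at most a constant times

$$E_*[(\Lambda_1-\Lambda_0)^2]=E\big[M_{11}^N-M_{10}^N-M_{01}^N+M_{00}^N\big]. \tag{24}$$

The last expectation is over independent copies $(b,\theta)$ and $(\bar b,\bar\theta)$, and

$$M_{jk}=E_{\tilde z}\int\frac{(\varphi_0+j\psi_\theta)(y-\tilde z'b)\,(\varphi_0+k\psi_{\bar\theta})(y-\tilde z'\bar b)}{\varphi_0(y)}\,dy.$$

First, $M_{00}=E_{\tilde z}\exp((\tilde z'b)(\tilde z'\bar b))=1+O(1/N)$. Next,

$$\psi_\theta(x)=a\omega\operatorname{Re}\big[e^{\mathrm i(\omega x+\theta)}\tilde\chi(x/\ell)\big],\qquad\tilde\chi=\chi-\mathrm i\dot\chi/(\omega\ell).$$

In $M_{10}-M_{00}$, this function is integrated against a normal likelihood ratio whose derivatives are bounded on $[-\ell,\ell]$. Integrating by parts $q$ times gives $|M_{10}-M_{00}|\le C_q(\omega\ell)^{-q}\le C_qN^{-\eta q}$ for every $q$. The same bound holds for $M_{01}-M_{00}$.

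The remaining term is

$$\Xi:=M_{11}-M_{10}-M_{01}+M_{00}=\int\psi_\theta(x)\,E_{\tilde z}\Big[\frac{\psi_{\bar\theta}(x+\tilde z'(b-\bar b))}{\varphi_0(x+\tilde z'b)}\Big]dx.$$

The inner expectation is $a\omega$ times the real part of a Fourier integral in $\tilde z$ at frequency $\omega(b-\bar b)$. Its amplitude is compactly supported and has bounded derivatives of every order, because $\|b-\bar b\|\le C\ell$. Integration by parts and (23) give

$$|\Xi|\le CN^{-1}\big(1+\omega\|b-\bar b\|\big)^{-p-1}.$$

Thus every $M_{jk}$ is $1+O(1/N)$, a range on which $x\mapsto x^N$ is $CN$-Lipschitz. The density of $b-\bar b$ is at most $N^{p/2}$. Taking $q$ large, we bound (24) by

$$CE\big[(1+\omega\|b-\bar b\|)^{-p-1}\big]+C_qN^{1-\eta q}\le C(\sqrt N/\omega)^p=CN^{-\eta p}=o(1/G).$$

Hence the chi-square divergence for $G$ independent groups tends to zero, and so does the total variation distance. *Q.E.D.*

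## APPENDIX B: TOOLS

This appendix states the results used above, apart from textbook probability inequalities.

THEOREM 5—Results of CLP: *Let Assumptions 1–6 hold.*

(i) *There are $\bar c,c,C>0$ such that the quantile regression estimator computed from $n$ members of a group satisfies $P(\sup_{\mathcal I}\|\hat\alpha_g-\alpha_g\|>x)\le Ce^{-cnx^2}$ for $0<x<\bar c$.*

(ii) *$\hat S\to_pS$, $G^{-1}\sum_g\varepsilon_g(u_1)\varepsilon_g(u_2)w_gw_g'\to_pJ(u_1,u_2)$ uniformly, and* (4) *holds.*

(iii) *The map $u\mapsto E_g[f_g(z'\alpha_g(u)|z)zz']^{-1}$ is bounded and Lipschitz on $\mathcal I$, uniformly in $g$.*

(iv) *Suppose the eigenvalues of $J(u,u)$ are bounded away from zero on $\mathcal U$, and let $\sigma^2(u)=\mathcal C_{11}(u,u)$. Given the data, the law of $\sup_{\mathcal U}|G^{-1/2}\sum_g\epsilon_g\varepsilon_g(u)(Sw_g)_1|/\sigma(u)$ converges weakly, in probability, to the law of $\sup_{\mathcal U}|\mathbb G_1|/\sigma$, which is continuous.*

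PROOF: In the supplement to CLP, (i) is Theorem 3, (ii) follows from Lemmas 1–3, (iii) is Lemma 4, and (iv) is established in the proof of Theorem 4. Parts (i) and (iii) concern a single group, and parts (ii) and (iv) involve no first-stage estimates. None of these arguments uses the growth condition, and all allow the distribution to vary with $G$. *Q.E.D.*

THEOREM 6: (i) *If the Fourier transform of $K\in L^1(\mathbb R)$ is supported in $[-1,1]$, then $\int|K^{(j)}|\le\int|K|$ for all $j$.*

(ii) *If $f$ is absolutely continuous on a compact interval of length at least $h$, then $\sup\|f\|^2\le2h^{-1}\int(\|f\|^2+h^2\|\dot f\|^2)$.*

PROOF: Part (i) is Bernstein's inequality; see Boas (1954, Chapter 11). For (ii), use $\sup\|f\|^2\le h^{-1}\int\|f\|^2+2\int\|f\|\|\dot f\|$ and $2\|f\|\|\dot f\|\le h^{-1}\|f\|^2+h\|\dot f\|^2$. *Q.E.D.*
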